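\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{objective}{Objective}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\AO}{AO}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Causal Strategic Linear Regression by Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people adapt to a published scoring rule, the choice of rule affects how well they actually fare. \citet{shavit2020} showed that, in a linear model with $d$ visible features, $d+1$ trial rules suffice to find one that nearly maximizes the expected outcome (\emph{agent outcome maximization}). We prove this theorem, for the same algorithm, with one optimality comparison and one variance computation. The shorter proof needs a factor of $d$ fewer samples, and its bound on the algorithm's failure probability is tight up to a constant. We also give a short proof that the causal coefficients can be recovered under the rank condition of the same paper (\emph{parameter estimation}), using $2d$ fixed rules in place of a learned experiment.
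\end{abstract}

\section{Introduction}

A lender who announces how applicants will be scored is also telling them where to put their effort. If savings are rewarded, applicants may save more and become better able to repay. If the number of open accounts is rewarded, they may open accounts and be no better off. How can the lender find the rule that does the most good, without knowing what applicants can change or which changes matter?

\citet{shavit2020} answer with an experiment. Publish the zero rule, then one rule for each basis direction, and record the average outcome under each. Finally, weight each direction by the improvement it produced. Their Theorem~1 says that the resulting rule is nearly optimal. Its proof gives a confidence interval for each of the $d+1$ averages, makes the intervals hold simultaneously, converts them to a Euclidean error bound, and follows that error through the normalization of the output.

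Are all these steps needed? We observe that the output exactly maximizes the estimated objective, so its suboptimality is at most twice the Euclidean estimation error, on every sample. The mean square of that error can be computed exactly. These two facts prove the theorem.

\subsection{Summary of Results}

Section~\ref{sec:setting} recalls the model.

Section~\ref{sec:outcome} contains the complete proof of the agent outcomes theorem, which we take as the main theorem of \citet{shavit2020}. Their statement uses $O(\lambda_{max}\epsilon^{-2}d^2)$ samples per round. We show that $32\lambda_{max}\epsilon^{-2}d/\delta$ samples give failure probability at most $\delta$, and that this cannot be improved for their algorithm beyond constant factors.

Section~\ref{sec:parameter} treats their second, informally stated theorem, on parameter estimation. We reach its conclusion by a different procedure, and explain why the procedure must change when the initial features are degenerate. This section is independent of Section~\ref{sec:outcome}. We do not treat their remarks on prediction risk.

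\subsection{Related Work}

The tools used here are standard. Our contribution is to show how few of them these theorems require.

\paragraph{Agent outcomes.} The model, Algorithm~\ref{alg:outcome}, and the observation that the expected outcome is affine in the rule are due to \citet{shavit2020}, who build on the effort conversion model of \citet{kleinberg2019}. \citet{harris2022} and \citet{vo2023} obtain linear objectives of the same kind in models with confounding and with selection, and estimate them by regression. The original proof is the only earlier proof of the theorem itself that we know. We compare the two at the end of Section~\ref{sec:outcome}.

\paragraph{Linear bandits.} The closest earlier technique is that of \citet{rusmevichientong2010}. They explore along a basis, bound the mean squared estimation error, and then act greedily, and we borrow their use of mean squared error. To pass from error to regret, they bound the distance between two normalized vectors, which introduces the reciprocal of the parameter's norm. We use instead the usual comparison inequality for empirical risk minimization \citep[see][Chapter~8]{devroye1996}. \citet{maiti2026} give fixed-design guarantees for general arm sets in terms of Gaussian width, with logarithmic dependence on $1/\delta$. Such dependence is impossible for Algorithm~\ref{alg:outcome} under the present hypotheses (Remark~\ref{rem:tight}).

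\paragraph{Parameter estimation.} \citet{bechavod2021} show that least squares on data pooled across rules can overcome degenerate features. They analyze retraining, and also mention the option of rewarding one feature at a time. Section~\ref{sec:parameter} follows that idea, pairing each rule with its negative as in classical symmetric designs. \citet{harris2022} recover the coefficients by using the rules as instruments.

\section{Problem Setting}
\label{sec:setting}

We use the setting of \citet{shavit2020}. An agent has initial features $x\in\R^{d'}$, with second moment matrix $\Sigma=\E[xx^T]$. The decision-maker sees $d$ of the coordinates, and $V$ is the diagonal projection onto them. The first coordinate is a visible constant $1$ that agents cannot change. In particular, the largest eigenvalue of $\Sigma$ is at least $1$.

A \emph{decision rule} is a vector $\omega$ in the Euclidean unit ball of the visible subspace. An agent who takes action $a\in\R^k$ moves to $x_g=x+Ma$, for an unknown matrix $M$, and has utility
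\[
\langle\omega,V(x+Ma)\rangle-\tfrac12\|a\|^2 .
\]
Up to terms not involving $a$, this is $-\frac12\|a-M^TV\omega\|^2$. A best-responding agent therefore moves to
\begin{equation}\label{eq:response}
x_g=x+G\omega,\qquad G:=MM^TV .
\end{equation}
The agent's outcome is $y=\langle\omega^*,x_g\rangle+\eta$, where $\omega^*\in\R^{d'}$ is unknown and $\eta$ is centered noise.

In each round the decision-maker publishes a rule and observes $(Vx_g,y)$ for $n$ new agents. The pairs $(x,\eta)$ are independent and identically distributed across agents and rounds. As in the original theorems, every agent best-responds. There are two goals.

\begin{objective}
\emph{Agent outcomes}: maximize $\AO(\omega)$, the expectation of $y$ under the rule $\omega$. We write $\omega_{mao}$ for any maximizing rule.
\end{objective}

\begin{objective}
\emph{Parameter estimation}: when $V=I$, find $\hat\omega\in\R^d$ with $\|\hat\omega-\omega^*\|$ small.
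\end{objective}

\section{Agent Outcome Maximization}
\label{sec:outcome}

We keep the original normalization $\|\omega^*\|=1$. The original theorem assumes $1$-subgaussian noise, of which we need only the consequence $\E[\eta^2]\le1$.

\begin{theorem}\label{thm:outcome}
Let the eigenvalues of $\Sigma$ be at most $\lambda_{max}$, and let $\E[\eta^2]\le1$. For every $\epsilon>0$, the output of Algorithm~\ref{alg:outcome} after $d+1$ rounds of $n$ samples satisfies
\[
\Pr\big[\AO(\hat\omega)<\AO(\omega_{mao})-\epsilon\big]\le\frac{32\lambda_{max}d}{n\epsilon^2}.
\]
In particular, for any constant $c\ge1$, taking $n=\lceil32c\,\lambda_{max}\epsilon^{-2}d^2\rceil$ gives $\AO(\hat\omega)\ge\AO(\omega_{mao})-\epsilon$ with probability at least $1-1/(cd)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Agent Outcome Maximization \citep{shavit2020}}
\label{alg:outcome}
\begin{algorithmic}
\STATE Set $\omega_0=0$ and fix an orthonormal basis $\omega_1,\dots,\omega_d$ of the visible subspace.
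\FOR{$i=0$ {\bfseries to} $d$}
\STATE Publish $\omega_i$ and record the mean outcome $\bar y_i$ of $n$ agents.
\ENDFOR
\STATE Set $\hat\nu=\sum_{i=1}^d(\bar y_i-\bar y_0)\,\omega_i$.
\STATE Return $\hat\omega=\hat\nu/\|\hat\nu\|$, or any rule if $\hat\nu=0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
By \eqref{eq:response}, the outcome under a rule $\omega$ is $y=\langle\nu,\omega\rangle+z$, where $\nu=G^T\omega^*$ lies in the visible subspace and $z=\langle\omega^*,x\rangle+\eta$ does not depend on the rule. Here $\E[z^2]\le2\lambda_{max}+2\le4\lambda_{max}$. If $\bar z_i$ is the sample mean of $z$ in round $i$, then $\hat\nu-\nu=\sum_{i=1}^d(\bar z_i-\bar z_0)\,\omega_i$.

Since $\hat\omega$ maximizes $\langle\hat\nu,\cdot\rangle$ over the unit ball, the gap $\Delta=\AO(\omega_{mao})-\AO(\hat\omega)$ satisfies
\begin{equation}\label{eq:compare}
0\le\Delta=\langle\nu,\omega_{mao}-\hat\omega\rangle\le\langle\nu-\hat\nu,\omega_{mao}-\hat\omega\rangle\le2\|\nu-\hat\nu\|.
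\end{equation}
The $\bar z_i$ are independent, with a common mean and variance $\Var(z)/n$. Hence
\begin{equation}\label{eq:variance}
\E[\Delta^2]\le4\sum_{i=1}^d\E\big[(\bar z_i-\bar z_0)^2\big]=\frac{8d\Var(z)}{n}\le\frac{32\lambda_{max}d}{n}.
\end{equation}
Markov's inequality for $\Delta^2$ gives the claim.
\end{proof}

The last sentence of Theorem~\ref{thm:outcome} is Theorem~1 of \citet{shavit2020}, with ``with high probability'' made explicit. Each display replaces one part of their argument.

Display \eqref{eq:variance} replaces the $d+1$ tail bounds, the union bound, and the separate accounting for the baseline error. All coordinates share the error $\bar z_0$, but linearity of expectation is unaffected by this. No coordinate is required to be accurate individually, and this is what saves samples.

Display \eqref{eq:compare} replaces the formula for $\omega_{mao}$ and the perturbation bound for the quotient $\hat\nu/\|\hat\nu\|$. That bound, $\Delta\le\epsilon\|\nu\|/(\|\nu\|+\epsilon/2)$ when $\|\hat\nu-\nu\|\le\epsilon/2$, needs a separate case for small $\nu$: it fails if $\|\nu\|=\epsilon/4$ and $\hat\nu=-\nu$. Display \eqref{eq:compare} has no cases and holds even when $\nu=0$.

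One might ask whether a longer argument, using the subgaussian tails of the noise, could give higher confidence. It could not, because the features may be heavy-tailed.

\begin{remark}\label{rem:tight}
For all $d\ge2$, $n\ge1$, $\lambda_{max}\ge1$ and $\epsilon>0$, there is an instance satisfying the hypotheses of Theorem~\ref{thm:outcome}, with $\eta=0$, on which Algorithm~\ref{alg:outcome} with the standard basis has
\[
\Pr[\Delta>\epsilon]\ge\min\Big\{\frac{\lambda_{max}d}{64n\epsilon^2},\ \frac1{12}\Big\}.
\]
\end{remark}

The example, in which one unusual agent misdirects the output, is in the appendix. Thus at the original sample size, failure probability of order $1/d$ is the strongest valid reading of ``with high probability.''\footnote{The original pseudocode sets $n=100\epsilon^{-1}\lambda_{max}d$, which differs from the sample size in the original theorem. We follow the theorem. By Remark~\ref{rem:tight}, the pseudocode's value allows failure probability $1/12$ in every dimension $d\ge2$ once $\epsilon$ is small.}

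\section{Parameter Estimation}
\label{sec:parameter}

Now let $V=I$, so that $G=MM^T$, and let $\eta$ be independent of $x$ with variance $\sigma^2$. The information that a rule provides is measured by
\[
S(\omega):=\E\big[(x+G\omega)(x+G\omega)^T\big].
\]
\citet{shavit2020} estimate $\Sigma$, $\E[x]$ and $G$, search for a rule that makes the least eigenvalue $\lambda_{min}(S(\omega))$ large, and regress on samples collected under that rule. The following procedure omits the preliminary estimation and the search.
\begin{enumerate}
\item Publish each of the $2d$ signed coordinate vectors $\pm e_1,\dots,\pm e_d$ to $n$ agents.
\item Return an ordinary least squares solution $\hat\omega$ for the pooled data.
\end{enumerate}

\begin{theorem}\label{thm:parameter}
Suppose $\Sigma+\lambda MM^T$ is invertible for some $\lambda$, and let $\kappa=\lambda_{min}(2d\Sigma+2GG^T)$. Then $\kappa>0$, and $\kappa\ge\lambda_{min}(S(\omega))$ for every rule $\omega$. For every $\epsilon>0$,
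\[
\Pr\big[\|\hat\omega-\omega^*\|>\epsilon\big]\le\frac{2\sigma^2d}{n\kappa\epsilon^2}+\delta_n ,
\]
where $\delta_n$ depends on the instance but not on $\epsilon$, and $\delta_n\to0$ as $n\to\infty$. Thus $2d$ rounds suffice for any precision and any confidence.
\end{theorem}

\begin{proof}[Proof idea]
Opposite rules cancel the cross terms:
\begin{equation}\label{eq:pair}
S(\omega)+S(-\omega)=2\Sigma+2G\omega\omega^TG^T .
\end{equation}
Summing over a basis gives $2d\Sigma+2GG^T$, which is positive definite by hypothesis. The textbook least squares computation then applies. The appendix has the details.
\end{proof}

The pooled rounds are therefore at least as informative as one round under the best rule, although they use $2d$ times as many agents. In general, some pooling is necessary.

\begin{remark}\label{rem:rank}
For every rule $\omega$, the matrices $S(\omega)$ and $\Sigma$ have the same rank.
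\end{remark}

\begin{proof}
The first feature is $1$, so $x+G\omega=Ax$ with $A=I+G\omega e_1^T$. That feature cannot be changed, so $\det A=1+e_1^TG\omega=1$. Finally, $S(\omega)=A\Sigma A^T$.
\end{proof}

The rank condition allows singular $\Sigma$, as when $d=2$, $x=e_1$ and $M=e_2$. In that case, regression on a single round cannot identify $\omega^*$, whichever rule is used. For this reason we prove the conclusion of Theorem~2 of \citet{shavit2020} with a new procedure. We make no claim about the specific guarantee for their Algorithm~3 (their appendix Theorem~3), whose sample sizes divide by $\lambda_{min}(\Sigma)$.

\section{Discussion}

Both proofs rest on the fact that a rule shifts every agent by the same vector, linearly in the rule. A basis of rules then reveals the whole response, and second moments control the sampling error. With non-quadratic action costs this linearity generally fails, and our arguments do not apply. Within the present model, Remark~\ref{rem:tight} shows that better confidence for outcome maximization requires either lighter-tailed features or a different algorithm.

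\begin{thebibliography}{9}

\bibitem[Bechavod et~al.(2021)]{bechavod2021}
Y.~Bechavod, K.~Ligett, Z.~S. Wu, and J.~Ziani.
Gaming helps! Learning from strategic interactions in natural dynamics.
In \emph{AISTATS}, 2021. arXiv:2002.07024.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Harris et~al.(2022)]{harris2022}
K.~Harris, D.~Ngo, L.~Stapleton, H.~Heidari, and Z.~S. Wu.
Strategic instrumental variable regression: Recovering causal relationships from strategic responses.
In \emph{ICML}, 2022. arXiv:2107.05762.

\bibitem[Kleinberg and Raghavan(2019)]{kleinberg2019}
J.~Kleinberg and M.~Raghavan.
How do classifiers induce agents to invest effort strategically?
In \emph{EC}, 2019. arXiv:1807.05307.

\bibitem[Maiti et~al.(2026)]{maiti2026}
A.~Maiti, Y.~Xu, and K.~Jamieson.
On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits.
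arXiv:2605.15663, 2026.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rusmevichientong2010}
P.~Rusmevichientong and J.~N. Tsitsiklis.
Linearly parameterized bandits.
\emph{Mathematics of Operations Research}, 35(2):395--411, 2010.

\bibitem[Shavit et~al.(2020)]{shavit2020}
Y.~Shavit, B.~L. Edelman, and B.~Axelrod.
Causal strategic linear regression.
In \emph{ICML}, PMLR 119:8676--8686, 2020. arXiv:2002.10066.

\bibitem[Vo et~al.(2023)]{vo2023}
K.~Q.~H. Vo, M.~Aadil, S.~L. Chau, and K.~Muandet.
Causal strategic learning with competitive selection.
arXiv:2308.16262, 2023.

\end{thebibliography}

\section{Appendix}

The proof of Theorem~\ref{thm:outcome} uses nothing from this appendix.

\subsection{Agent Outcomes}

\begin{proof}[Proof of Remark~\ref{rem:tight}]
Let $N=(d+1)n$ be the total number of agents, and let
\[
q=\min\Big\{\frac{\lambda_{max}}{16n^2\epsilon^2},\ \frac1{2N}\Big\}.
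\]
Let $h$ take each of the values $\pm4n\epsilon$ with probability $q/2$, and be $0$ otherwise. Use one hidden coordinate, numbered $d+1$, and one action:
\[
x=e_1+h\,e_{d+1},\qquad M=e_2+2\epsilon\,e_{d+1},\qquad\omega^*=e_{d+1},\qquad\eta=0 .
\]
Then $\Sigma=\mathrm{diag}(1,0,\dots,0,16n^2\epsilon^2q)$ has eigenvalues at most $\lambda_{max}$. In the notation of Section~\ref{sec:outcome}, $\nu=2\epsilon e_2$ and $z=h$.

Consider the event that exactly one agent has $h\ne0$, and that this agent arrives in a round $i\notin\{0,2\}$. On this event $\hat\nu=2\epsilon e_2\pm4\epsilon e_i$, so $\Delta=2\epsilon(1-1/\sqrt5)>\epsilon$. Since $(1-q)^{N-1}\ge1-Nq\ge1/2$, the event has probability
\[
(d-1)nq(1-q)^{N-1}\ge\min\Big\{\frac{(d-1)\lambda_{max}}{32n\epsilon^2},\ \frac{d-1}{4(d+1)}\Big\}\ge\min\Big\{\frac{\lambda_{max}d}{64n\epsilon^2},\ \frac1{12}\Big\}.\qedhere
\]
\end{proof}

\subsection{Parameter Estimation}

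\begin{proof}[Proof of Theorem~\ref{thm:parameter}]
By \eqref{eq:pair},
\[
S:=\sum_{i=1}^d\big(S(e_i)+S(-e_i)\big)=2d\Sigma+2GG^T .
\]
If $u^TSu=0$, then $\Sigma u=0$ and $MM^Tu=G^Tu=0$, so the rank condition gives $u=0$. Hence $\kappa>0$. For $\|\omega\|\le1$ we have $\omega\omega^T\preceq I$, so \eqref{eq:pair} also gives $S(\omega)\preceq S(\omega)+S(-\omega)\preceq S$. Hence $\kappa\ge\lambda_{min}(S(\omega))$.

Let $X$ be the matrix whose rows are the $2dn$ observed feature vectors, and let $\xi$ be the vector of their noise terms. By the law of large numbers, $X^TX/n\to S$ in probability. Therefore
\[
\delta_n:=\Pr\big[\lambda_{min}(X^TX)<n\kappa/2\big]\to0 .
\]
Outside this event, $\hat\omega-\omega^*=(X^TX)^{-1}X^T\xi$. Since $\E[\xi\xi^T\mid X]=\sigma^2I$, we then have
\[
\E\big[\|\hat\omega-\omega^*\|^2\mid X\big]=\sigma^2\tr\big((X^TX)^{-1}\big)\le\frac{2\sigma^2d}{n\kappa}.
\]
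Apply Markov's inequality conditionally on $X$, and add $\delta_n$ for the excluded event.
\end{proof}

\end{document}
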